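# Fejér Algorithms with a Binomial Step: Linear Convergence on Nondegenerate Polyhedral Projection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Step multipliers that depend only on the number $N$ of steps are proposed for Fejér processes with attractants. When a point is projected onto a polyhedron by sequential projections onto its constraints, the error of the last iterate is proved to be at most $Ce^{-cN}$ under strict complementarity. The minimum need not be sharp, and no dual variables are stored. The result extends to the sum of a smooth strongly convex function and a convex piecewise linear one, if steps and projections use the Bregman geometry of the smooth term. Under strict complementarity, this gives linear rates for Halpern's iteration with an averaged piecewise affine mapping and for the ordinary Frank–Wolfe method with a smooth strongly convex objective on a polytope. For projection problems and small multipliers, strict complementarity is shown to be necessary if all such mappings are to be covered. Examples with a mismatched geometry or a curved constraint are given in which no multipliers in $[0,1]$ yield more than a power rate.

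**Keywords:** Fejér processes, stepsize control, linear convergence, decomposition, Halpern iteration, Frank–Wolfe method.

## INTRODUCTION

A Fejér process with an attractant,

$$x^k=F_k(x^{k-1}-\lambda_kg^k),\qquad k=1,2,\ldots,\tag{1}$$

alternates subgradient steps with cheap feasibility steps $F_k$, such as projections onto individual constraints. It stores only the current point, but it is slow with the usual multipliers ($\lambda_k\to0$, $\sum\lambda_k=\infty$). Nurminski [1, 2] sought to accelerate it by controlling $\lambda_k$ alone. He proposed an adaptive rule that repeatedly reduces the step, observed linear rates in experiments, pointed to sharp minima as a likely reason, and left the theory open. Sharpness is also the hypothesis behind the classical linear rates for the subgradient method [3, 4].

This paper shows that, for a basic class of problems, neither sharpness nor adaptation is needed. In a run of $N$ steps, take

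$$\lambda_k=\binom Nk\Big/\sum_{j=0}^k\binom Nj,\qquad k=1,\ldots,N.\tag{2}$$

For the projection of a point onto a polyhedron, we prove that $\|x^N-x^*\|\le Ce^{-cN}$ under strict complementarity, a condition that holds for almost every point. The constants depend on the problem, while the multipliers do not. Throughout, *linear convergence* refers to such a bound on the last iterate of an $N$-step run.

Our main theorem (Theorem 1) also covers polyhedral instances of Halpern's iteration, the subgradient method, and the Frank–Wolfe method, under the same nondegeneracy condition. For these unmodified iterations on such problems, the general rates known to us are powers of $N$, and linear rates have been obtained by changing the algorithm (Section 2.3). Section 4 shows where stepsize control stops working.

## 1. BASIC CONCEPTS AND NOTATION

We work in a finite-dimensional Euclidean space $E$ with inner product $\langle x,y\rangle$. For a closed convex set $X$, we write $\Pi_X$ for the Euclidean projection, $\operatorname{dist}(x,X)$ for the distance, $\operatorname{ri}X$ for the relative interior, and

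$$\mathcal N_X(x)=\{n:\langle n,z-x\rangle\le0\ \text{for all }z\in X\}$$

for the outer normal cone. We put $t_+=\max\{t,0\}$. The letters $C$ and $c$ denote positive constants that do not depend on $N$ or $k$ and may change from line to line.

A function $f:E\to\mathbb R$ is *smooth and strongly convex* if, for some $L\ge\sigma>0$,

$$\langle\nabla f(x)-\nabla f(z),x-z\rangle\ge\sigma\|x-z\|^2,\qquad\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|.$$

Its conjugate $f^*$ is then also smooth and strongly convex, and $\nabla f^*=(\nabla f)^{-1}$. The Bregman distance [5]

$$D(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$$

lies between $\frac\sigma2\|z-x\|^2$ and $\frac L2\|z-x\|^2$. The Bregman projection $x'$ of $x$ onto a closed convex set $V$ minimizes $D(\cdot,x)$ over $V$. It satisfies

$$\nabla f(x)-\nabla f(x')\in\mathcal N_V(x'),\qquad D(z,x')\le D(z,x)-D(x',x)\quad(z\in V).\tag{3}$$

The *Euclidean case* is $f(x)=\frac12\|x-a\|^2$. In this case $x'=\Pi_V(x)$.

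A mapping is *averaged* if it equals $(1-\theta)I+\theta T$ with $T$ nonexpansive and $0<\theta<1$. It is *piecewise affine* if it is continuous and is affine on each of finitely many polyhedra covering $E$. Compositions of Euclidean projections onto polyhedra have both properties. Near a fixed point $x^*$, a nonexpansive piecewise affine mapping has the form

$$F(x^*+v)=x^*+\hat F(v),\tag{4}$$

where $\hat F:E\to E$ is piecewise linear, positively homogeneous, and nonexpansive.

## 2. PRELIMINARY RESULTS

Consider the problem

$$\min_{x\in X}\ f(x)+p(x),\tag{5}$$

where $X$ is nonempty, closed, and convex, $f$ is smooth and strongly convex, and $p$ is the maximum of finitely many affine functions (possibly $p=0$). Denote its solution by $x^*$. Given a family $\mathcal F$ of mappings of $E$ into itself, we study the process

$$\nabla f(\bar x^k)=(1-\lambda_k)\nabla f(x^{k-1})-\lambda_ks^k,\qquad x^k=F_k(\bar x^k),\tag{6}$$

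where $s^k\in\partial p(x^{k-1})$ and $F_k\in\mathcal F$ are arbitrary. In the Euclidean case this is exactly (1), with the subgradient $g^k=x^{k-1}-a+s^k$ of the objective.

### 2.1. Nondegenerate Solutions

Put $Q(x)=\partial p(x)+\mathcal N_X(x)$. The optimality condition for (5) is $-\nabla f(x^*)\in Q(x^*)$.

**Definition 1.** The solution is *nondegenerate* if $-\nabla f(x^*)\in\operatorname{ri}Q(x^*)$.

For $p=0$ and linear constraints, this is strict complementarity: some vector of Lagrange multipliers is positive on all active constraints. The multipliers need not be unique. The following fact is well known.

**Lemma 1.** *If $X$ is a polyhedron and $f(x)$ is replaced by $f(x)-\langle b,x\rangle$, then the solution is nondegenerate for almost every $b\in E$.*

**Proof.** The mapping $Q$ takes finitely many values on $X$. If $Q(x)=Q(x')=Q_0$, monotonicity gives $\langle q-q',x-x'\rangle\ge0$ for all $q,q'\in Q_0$, so $x-x'$ is orthogonal to $Q_0-Q_0$. Hence the pairs $(x,q)$ with $q$ in the relative boundary of $Q(x)$ lie in finitely many affine subspaces of dimension less than $\dim E$. Every exceptional $b$ is the image of such a pair under the Lipschitz mapping $(x,q)\mapsto\nabla f(x)+q$. ∎

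Let $M$ be the linear span of $Q(x^*)-Q(x^*)$, and let $P$ be the orthogonal projector onto $M^\perp$. Then

$$\mathcal N_X(x^*)\subset M,\qquad\partial p(x^*)+\nabla f(x^*)\subset M.\tag{7}$$

If $X$ is a polyhedron, the points of $x^*+M^\perp$ near $x^*$ are feasible, and the objective grows only quadratically along them. Thus the minimum is not sharp when $M\ne E$. We measure the error in these directions by

$$u(x)=\|P(\nabla f(x)-\nabla f(x^*))\|.$$

### 2.2. Fejér Mappings without Drift

**Definition 2.** The family $\mathcal F$ is *regular* if, for every bounded set $\Omega$, there is $\rho>0$ such that

$$D(z,F(x))\le D(z,x)-\rho\operatorname{dist}(x,X)^2\qquad(F\in\mathcal F,\ x\in\Omega,\ z\in X).\tag{8}$$

It is *drift-free* if $u(F(x))\le u(x)$ for all $F\in\mathcal F$ and all $x$ in some neighborhood of $x^*$.

**Lemma 2.** *The family $\mathcal F$ is regular and drift-free in each of the following cases.*

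(a) *$X$ is the intersection of polyhedra $V_1,\ldots,V_m$, and $\mathcal F$ consists of the compositions, in any order, of the $m$ Bregman projections onto them.*

(b) *In the Euclidean case, $\mathcal F$ consists of one averaged piecewise affine mapping whose set of fixed points is $X$.*

**Proof.** (a) Let $x=x_0,x_1,\ldots,x_m=F(x)$ be the successive projections, with the sets numbered so that $x_i\in V_i$. By (3) and the Cauchy–Schwarz inequality,

$$D(z,x)-D(z,F(x))\ge\frac\sigma2\sum_{i=1}^m\|x_i-x_{i-1}\|^2\ge\frac{\sigma}{2m}\max_i\operatorname{dist}(x,V_i)^2.$$

Hoffman's bound [6], $\operatorname{dist}(x,X)\le C\max_i\operatorname{dist}(x,V_i)$, now gives (8) with one $\rho$ on all of $E$.

If $x$ is close to $x^*$, so are all the $x_i$. Since $V_i$ is polyhedral, $\mathcal N_{V_i}(x_i)\subset\mathcal N_{V_i}(x^*)\subset\mathcal N_X(x^*)$. By (3) and (7), none of the projections changes $u$.

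(b) An averaged mapping satisfies $\|F(x)-z\|^2\le\|x-z\|^2-c\|x-F(x)\|^2$ for $z\in X$. By Robinson's theorem [7], $\operatorname{dist}(x,X)\le C\|x-F(x)\|$ whenever $\|x-F(x)\|$ is small enough. With a larger $C$, this holds throughout any given bounded set, which proves (8).

The set $X$ is convex and is a finite union of polyhedra, so it is a polyhedron. For $e\in M^\perp$, it therefore contains $x^*+\tau e$ for small $|\tau|$. The mapping $\hat F$ in (4) then fixes the whole line $\mathbb Re$, and

$$\|\hat F(v)-\tau e\|^2\le\|v-\tau e\|^2\qquad\text{for all }\tau\in\mathbb R.$$

Letting $\tau\to\pm\infty$ gives $\langle\hat F(v)-v,e\rangle=0$. Thus $u(F(x))=u(x)$ near $x^*$. ∎

In the round-robin scheme of [1], a gradient step precedes every single projection. Case (a) corresponds to using a nonzero multiplier once per sweep.

### 2.3. Known Convergence Rates

In the Euclidean case with $p=0$ and a single mapping $F$, process (6) becomes

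$$x^k=F\big((1-\lambda_k)x^{k-1}+\lambda_ka\big),\qquad x^*=\Pi_X(a).\tag{9}$$

This is Halpern's iteration [8, 9]. Its standard guarantee is a fixed-point residual of order $1/N$ [10]. On polyhedra, linear rates are known for Hildreth's and Dykstra's methods [11, 12], which keep a dual variable for each constraint.

For $X=E$ and $F=I$, process (6) is the (mirror) subgradient method. Its guarantees are linear for sharp minima and sublinear under quadratic growth [13]. Linear or nearly linear rates for structured nonsmooth functions with quadratic growth have been obtained by methods that combine many subgradients [14, 15].

The same process is dual to the Frank–Wolfe method [16]. When the solution lies inside a proper face of a polytope, that method with line search may converge no faster than about $1/N$ [17]. Under strong convexity and strict complementarity, predetermined multipliers are known to give an objective error of order $1/N^2$ [18, 19], and a linear rate is obtained by adding away steps [20].

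Three earlier ideas are related to the construction below. The first is the geometric step reduction of Shor and Goffin [3, 4]. The second is the acceleration of ergodic averages by smooth weights [21]. Indeed, for linear $F$ and $x^0=Fa$, formulas (2) and (9) give the classical Euler mean $x^N=F\big(\frac{I+F}2\big)^Na$. The third is the picture of learning-rate schedules in which long steps advance along a valley and a final decay removes the oscillations across it [22].

## 3. METHOD FOR BINOMIAL STEPSIZE CONTROL

For each $N$, let $t_0,\ldots,t_N$ be positive weights with sum 1, and set $t_k=0$ for all other integers $k$. The weights generate the multipliers

$$\lambda_k=t_k/S_k,\qquad S_k=t_0+\cdots+t_k,\qquad k=1,\ldots,N,$$

so that $1-\lambda_k=S_{k-1}/S_k$, where $S_0=t_0$. Equal weights give the classical choice $\lambda_k=1/(k+1)$. We require instead that the weights vary slowly wherever they are not exponentially small.

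**Definition 3.** The weights are *smooth* if, for every $\eta\in(0,1)$, there is $c>0$ such that, for all sufficiently large $N$,

$$|t_k-t_{k-1}|\le\eta t_k+e^{-cN}\qquad\text{for all integers }k.\tag{10}$$

**Lemma 3.** *The binomial weights $t_k=2^{-N}\binom Nk$, which generate* (2), *are smooth. So are the weights*

$$t_k=\frac1{N-n+1}\sum_{l=0}^{N-n}2^{-n}\binom n{k-l},\qquad n=\lceil N/2\rceil.\tag{11}$$

*The latter also satisfy $\max_kt_k\le2/N$ and $\sum_k|t_k-t_{k-1}|\le4/N$.*

**Proof.** For the binomial weights and $0\le k\le N$,

$$t_k-t_{k-1}=t_k\,\frac{N+1-2k}{N+1-k}.$$

If $|N+1-2k|\le\eta(N+1)/4$, the fraction is at most $\eta$ in absolute value. For every other integer $k$ and $N\ge8/\eta$, both $k$ and $k-1$ are at distance at least $\eta N/16$ from $N/2$. Hoeffding's inequality then bounds $t_k$ and $t_{k-1}$ by $\exp(-\eta^2N/128)$. This proves (10).

Averaging this inequality, with $n$ in place of $N$, over the shifts $l$ proves (10) for the weights (11). The last two bounds follow from $N-n+1\ge N/2$ and the fact that the sum for $t_k-t_{k-1}$ telescopes. ∎

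For $k\approx\theta N$, the multiplier (2) is close to $(1-2\theta)/(1-\theta)$ if $\theta<1/2$, and it is exponentially small if $\theta>1/2$. In the first half of the run, the error $u$ becomes exponentially small, although the iterates still oscillate in the directions of $M$. In those directions the problem is sharp, and the second half removes the oscillations. The next lemma makes this precise.

**Lemma 4.** *Let $K\ge1$, and let the multipliers be generated by smooth weights. Suppose that $r_k,u_k\in[0,K]$ for $0\le k\le N$ and that, for every $k\ge1$ with $\lambda_k\le1/K$,*

$$r_k^2\le\Big(1-\frac{\lambda_k}K\Big)r_{k-1}^2-\lambda_k\Big(\frac{r_{k-1}}K-Ku_{k-1}\Big)_++K\lambda_k^2,\tag{12}$$

$$u_k\le(1-\lambda_k)u_{k-1}\qquad\text{if }r_{k-1}\le1/K.\tag{13}$$

*Then $r_N\le Ce^{-cN}$, where $C$ and $c$ depend only on $K$ and on the family of weights.*

**Proof.** Put $\delta=1/(4K)$ and $\eta=\delta^2/(4K^2)$, and let $\varepsilon$ denote the term $e^{-cN}$ in (10) for this $\eta$. Since $r_N\le K$, it suffices to treat large $N$.

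*Step 1: localization.* Summing (10) gives $t_k\le\eta S_k+(N+1)\varepsilon$. Put $\omega_0=(N+1)\varepsilon/\eta$. By (10), $S_0\le2\varepsilon<\omega_0$. Let $i$ be the last index with $S_i<\omega_0$. For $k>i$ we have $\lambda_k\le2\eta\le\delta$, and (12) implies

$$r_k^2-2\eta K^2\le(1-\lambda_k/K)(r_{k-1}^2-2\eta K^2).$$

Since $1-\lambda/K\le(1-\lambda)^{1/(2K)}$ for $0\le\lambda\le1/2$, it follows that

$$r_k^2\le\delta^2/2+K^2(S_i/S_k)^{1/(2K)},\qquad k>i.$$

Choose $\Gamma\ge1$ with $K^2\Gamma^{-1/(2K)}\le\delta^2/2$. Let $j$ be the first index with $S_j\ge\Gamma\omega_0$; it exists for large $N$, and $j>i$. Then

$$r_k\le\delta\quad(k\ge j),\qquad S_j\le2S_{j-1}\le\omega:=2\Gamma\omega_0.$$

*Step 2: the error $u$.* By (13), the product $S_ku_k$ is nonincreasing for $k\ge j$. Hence $S_ku_k\le K\omega$ for $k\ge j$, and $S_ku_{k-1}\le2K\omega$ for $k>j$.

*Step 3: the full error.* For $k>j$,

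$$r_{k-1}^2\le(1-\lambda_k)^2r_{k-1}^2+2\delta\lambda_kr_{k-1}.$$

As $1/K=4\delta$, inequality (12) yields

$$r_k^2\le(1-\lambda_k)^2r_{k-1}^2-2\delta\lambda_kr_{k-1}+K\lambda_k(u_{k-1}+\lambda_k).$$

Multiply by $S_k^2$ and put $R_k=S_kr_k$. Using Step 2, we obtain

$$R_k^2\le R_{k-1}^2-2\delta t_kR_{k-1}+2K^2t_k(t_k+\omega).\tag{14}$$

Let $A=2K^2/\delta$ and $B_k=A(t_k+\omega+k\varepsilon)$. We show by induction that $R_k\le B_k$ for $k\ge j$. First, $R_j\le\delta\omega\le B_j$. Next, (10) and $A\eta=\delta/2$ give

$$R_{k-1}\le B_{k-1}\le B:=B_k+\delta t_k/2.$$

The right-hand side of (14) is convex in $R_{k-1}$, and its last term is at most $\delta t_kB_k$. At $R_{k-1}=0$ it is therefore at most $B_k^2$. At $R_{k-1}=B$ it is at most

$$B^2-\delta t_kB\le(B-\delta t_k/2)^2=B_k^2.$$

This completes the induction.

Finally, $S_N=1$, and (10) with $k=N+1$ gives $t_N\le\varepsilon$. Thus $r_N\le B_N\le CN\varepsilon$, and the claim follows with a smaller $c$. ∎

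We can now prove the main result.

**Theorem 1.** *Suppose that the solution of* (5) *is nondegenerate and that $\mathcal F$ is regular and drift-free. Let the multipliers in* (6) *be generated by smooth weights, for example by* (2) *or* (11). *Then, for every $x^0$, there are $C,c>0$ such that*

$$\|x^N-x^*\|\le Ce^{-cN}\tag{15}$$

*for all $N$ and all choices of $s^k$ and $F_k$. The same is true for the truncated multipliers $\min\{\lambda_k,\bar\lambda\}$ with any fixed $\bar\lambda>0$.*

**Proof.** Write $y=\nabla f(x)$ and $y^*=\nabla f(x^*)$. Then

$$D(x^*,x)=\Phi(y):=f^*(y)-f^*(y^*)-\langle x^*,y-y^*\rangle.$$

The function $\Phi$ is convex, and its gradient $\nabla\Phi(y)=x-x^*$ is Lipschitz. Consider one step $x\to\bar x\to x^+$ of (6), with subgradient $s$ and any multiplier $\lambda\in[0,1]$.

The vector $\bar y=\nabla f(\bar x)$ is a convex combination of $y$ and $-s$. By (8),

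$$D(x^*,x^+)\le\Phi(\bar y)\le\max\{\Phi(y),\Phi(-s)\}.$$

The subgradients of $p$ are bounded, so all the points $x^k$ and $\bar x^k$ lie in a bounded set independent of $N$. Consequently $\|\bar x-x\|\le C\lambda$ and

$$\begin{aligned}\Phi(\bar y)&\le\Phi(y)-\lambda\langle y+s,x-x^*\rangle+C\lambda^2\\&\le(1-\lambda)\Phi(y)-\lambda\langle y^*+s,x-x^*\rangle+C\lambda^2.\end{aligned}\tag{16}$$

The second line uses $\langle y-y^*,x-x^*\rangle\ge\Phi(y)$, which holds because $\Phi$ is convex and $\Phi(y^*)=0$.

By nondegeneracy, there is $\mu>0$ such that every $\nu\in M$ with $\|\nu\|\le\mu$ admits a representation

$$-y^*+\nu=s'+n,\qquad s'\in\partial p(x^*),\quad n\in\mathcal N_X(x^*).$$

Here $\|n\|\le C$, because $s'$ is bounded. We have $\langle s-s',x-x^*\rangle\ge0$ and $\langle n,x-x^*\rangle\le\|n\|\operatorname{dist}(x,X)$. Maximizing over $\nu$ gives

$$\langle y^*+s,x-x^*\rangle\ge\mu\|(I-P)(x-x^*)\|-C\operatorname{dist}(x,X).\tag{17}$$

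Let $d=\operatorname{dist}(\bar x,X)$. Then $\operatorname{dist}(x,X)\le d+C\lambda$ and $C\lambda d-\rho d^2\le C^2\lambda^2/(4\rho)$. Combining (8), (16), and (17), we find that

$$D(x^*,x^+)\le(1-\lambda)D(x^*,x)-\mu\lambda\|(I-P)(x-x^*)\|+C\lambda^2.\tag{18}$$

Splitting an inner product along $M^\perp$ and $M$ gives

$$\sigma\|x-x^*\|^2\le\langle y-y^*,x-x^*\rangle\le\big(u(x)+L\|(I-P)(x-x^*)\|\big)\|x-x^*\|.$$

Hence $\|(I-P)(x-x^*)\|\ge(\sigma\|x-x^*\|-u(x))_+/L$. Put

$$r_k=D(x^*,x^k)^{1/2},\qquad u_k=u(x^k).$$

Since $\|x^k-x^*\|\ge\sqrt{2/L}\,r_k$, inequality (18) implies (12) for all sufficiently large $K$.

It remains to check (13). If $x$ is close to $x^*$, then $\partial p(x)\subset\partial p(x^*)$, because $p$ is piecewise linear. By (7), $P(s+y^*)=0$, so

$$P(\bar y-y^*)=(1-\lambda)P(y-y^*).\tag{19}$$

If $\lambda$ is also small, then $\bar x$ is close to $x^*$, and $u(x^+)\le u(\bar x)=(1-\lambda)u(x)$. Thus (13) holds for large $K$, and Lemma 4 gives (15).

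For truncated multipliers, take $K\ge1/\bar\lambda$. The steps to which (12) and (13) refer are then unchanged. ∎

The key point is that identity (19) has no error term of order $\lambda^2$. The size of the oscillations therefore does not limit the accuracy that $u$ can reach.

**Remark 1.** The horizon need not be known in advance. Restart from $x^0$ with $N=1,2,4,\ldots$. After $n$ steps in total, the last completed run has length at least $n/4$, so its output has error at most $Ce^{-cn/4}$.

**Remark 2.** The objective can also be decomposed. In the Euclidean case, let $p=\sum_ip_i$ with each $p_i$ convex and piecewise linear. Form $\bar x^k$ by moving to $(1-\lambda_k)x^{k-1}+\lambda_ka$ and then taking one subgradient step with multiplier $\lambda_k$ for each $p_i$, in any order. The subgradients are evaluated within distance $C\lambda_k$ of $x^{k-1}$. Their sum $s$ is bounded and satisfies $\langle s-s',x^{k-1}-x^*\rangle\ge-C\lambda_k$ for $s'\in\partial p(x^*)$. It belongs to $\partial p(x^*)$ when $r_{k-1}$ and $\lambda_k$ are small. Hence (18), (19), and the theorem remain valid.

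**Corollary 1.** *With multipliers generated by smooth weights, estimate* (15) *holds at a nondegenerate solution for:*

(a) *process* (6) *with sequential Bregman projections onto polyhedra;*

(b) *Halpern's iteration* (9) *with any averaged piecewise affine mapping that has a fixed point;*

(c) *the ordinary subgradient method for $\frac12\|x-a\|^2+p(x)$.*

*In* (b), (c), *and the Euclidean case of* (a), *the estimate holds for almost every $a$.*

**Proof.** Apply Theorem 1 with Lemmas 1 and 2. For (c), take $X=E$ and $F=I$. ∎

Case (c) includes the function $\max_{i\le m}x_i+\frac12\|x\|^2$, a standard example of slow subgradient convergence (see [14]). There is no conflict with the lower complexity bounds, since $C$ and $c$ depend on $m$.

**Corollary 2.** *Let $Y$ be a polytope, $A$ a linear mapping into $E$, and $\varphi$ a smooth strongly convex function. Suppose that some minimizer $w^*$ of $\varphi(Aw)$ over $Y$ lies in the relative interior of the face $\operatorname{argmin}_{v\in Y}\langle\nabla\varphi(Aw^*),Av\rangle$. Then the Frank–Wolfe method*

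$$w^k=(1-\lambda_k)w^{k-1}+\lambda_kv^k,\qquad v^k\in\operatorname*{argmin}_{v\in Y}\langle\nabla\varphi(Aw^{k-1}),Av\rangle,\qquad w^0\in Y,$$

*with multipliers* (2) *satisfies $\varphi(Aw^N)-\varphi(Aw^*)\le Ce^{-cN}$.*

**Proof.** We use the duality from [16]. Put

$$f(x)=\varphi^*(-x),\qquad p(x)=\max_{v\in Y}\langle x,Av\rangle,\qquad x^k=-\nabla\varphi(Aw^k).$$

Then $\nabla f(x^k)=-Aw^k$ and $Av^k\in\partial p(x^{k-1})$. Thus $x^k$ obeys (6) with $X=E$ and $F_k=I$.

At $x^*=-\nabla\varphi(Aw^*)$, the set $\partial p(x^*)$ is the image under $A$ of the face in the statement. Linear mappings preserve relative interiors, so $-\nabla f(x^*)=Aw^*\in\operatorname{ri}\partial p(x^*)$. Theorem 1 gives $\|Aw^N-Aw^*\|\le Ce^{-cN}$, and $\varphi$ is Lipschitz on $AY$. ∎

The same multipliers handle sharp minima. In that case neither nondegeneracy nor the absence of drift is required.

**Theorem 2.** *Let $p$ be any convex Lipschitz function on $E$. Suppose that it attains its minimum $p_*$ over $X$ on a set $X_*$ and that $p(x)-p_*\ge\mu\operatorname{dist}(x,X_*)$ on $X$, with $\mu>0$. Let* (8) *hold on all of $E$ with $D(z,x)=\frac12\|z-x\|^2$. Then process* (1) *with $g^k\in\partial p(x^{k-1})$ and multipliers generated by smooth weights satisfies $\operatorname{dist}(x^N,X_*)\le Ce^{-cN}$.*

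**Proof.** Put $r_k=\operatorname{dist}(x^k,X_*)$, and let $z$ be the point of $X_*$ nearest to $x=x^{k-1}$. Then

$$\langle g^k,x-z\rangle\ge p(x)-p_*\ge\mu r_{k-1}-C\operatorname{dist}(x,X).$$

Absorbing the last term as in the derivation of (18), we get

$$r_k^2\le r_{k-1}^2-2\mu\lambda_kr_{k-1}+C\lambda_k^2.$$

So $r_k$ can increase only when $r_{k-1}<C/(2\mu)$, and it is bounded independently of $N$. Therefore (12) holds with $u_k=0$ and large $K$, and Lemma 4 applies. ∎

## 4. LIMITS OF STEPSIZE CONTROL

The lower bounds in this section hold for every sequence of multipliers in the stated range. They therefore apply to adaptive rules, and even to rules that know the solution.

### 4.1. Degenerate Solutions

**Theorem 3.** *Let $X$ be a nonempty polyhedron, $a\notin X$, and $x^*=\Pi_X(a)$.*

(a) *For every averaged piecewise affine $F$ with fixed-point set $X$ and every $x^0$, iteration* (9) *with the multipliers generated by* (11), *truncated or not, satisfies $\|x^N-x^*\|\le C/N$.*

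(b) *Suppose that $a-x^*\notin\operatorname{ri}\mathcal N_X(x^*)$. Then there are a half-space $H\supset X$, a point $x^0\in X$, and numbers $\delta,c>0$ such that iteration* (9) *with $F=\Pi_X\Pi_H$ satisfies $\|x^N-x^*\|\ge c/N$ for all $N\ge1$ and all $\lambda_1,\ldots,\lambda_N\in[0,\delta]$.*

**Proof.** After a shift and a scaling, $x^*=0$ and $\|a\|=1$. Let $T$ be the tangent cone of $X$ at 0. Its polar is $\mathcal N=\mathcal N_X(0)$, which contains $a$.

(a) The fixed points of the mapping $\hat F$ in (4) form the cone $T$. The mapping $I-\hat F$ is continuous and monotone, hence maximal monotone, so the closure of its range is convex [23, Theorem 12.41]. The range is a finite union of polyhedral cones, so it is itself a closed convex cone. If $z$ belongs to its polar, then

$$\|z-\hat F(z)\|^2\le2\langle z-\hat F(z),z\rangle\le0,$$

and $z\in T$. By the bipolar theorem, the range contains $\mathcal N$, and in particular $a$. Thus there is $w$ with $\hat F(w+a)=w$. Consequently $F(\lambda w+\lambda a)=\lambda w$ for $0\le\lambda\le\delta'$, where $\delta'\in(0,1)$ can be taken below the truncation level.

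Let $l$ be the last index with $\lambda_l>\delta'$, or $l=0$ if there is none. Then $S_l\le t_l/\delta'\le C/N$. Put $z^k=S_kx^k$. Since $\|x^l\|\le\max\{\|x^0\|,1\}$, we have $\|z^l\|\le C/N$. For $k>l$, nonexpansiveness gives

$$\|z^k-t_kw\|\le\|z^{k-1}-t_kw\|\le\|z^{k-1}-t_{k-1}w\|+|t_k-t_{k-1}|\,\|w\|.$$

Summing and using Lemma 3, we obtain $\|x^N\|=\|z^N\|\le C/N$.

(b) Here $M$ is the span of $\mathcal N$, and the cone $T_0=T\cap M$ is pointed. A hyperplane in $M$ supports $\mathcal N$ at the relative boundary point $a$, so the cone $T_1=T_0\cap a^\perp$ is not $\{0\}$.

Let $e$ be the point of least norm in the convex hull of the unit vectors of $T_1$. Then $e\in T_1$, $0<\|e\|\le1$, and $\langle e,z\rangle\ge\|e\|^2\|z\|$ on $T_1$. By compactness, there is $B\ge1$ such that

$$\|z\|\le B\big(\langle e,z\rangle_++|\langle a,z\rangle|\big),\qquad z\in T_0.\tag{20}$$

Since $0\ne e\in T\cap M$, there is a unit vector $n_0\in\mathcal N$ with $\langle e,n_0\rangle=-\gamma<0$. Set

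$$A=2B+1,\qquad n=a+\frac{n_0}{4A},\qquad H=\{x:\langle n,x\rangle\le0\},\qquad x^0=\delta e.$$

Choose $\delta\in(0,1)$ so small that $X$ and $T$ coincide in the closed ball of radius $\sqrt\delta$. For $x\in X$ and $\lambda\le\delta$,

$$\|(1-\lambda)x+\lambda a\|^2\le(1-\lambda)\|x\|^2+\lambda\delta.$$

The process therefore stays in this ball, where $\Pi_X=\Pi_T$. Each projection subtracts a vector of $\mathcal N$, so $x^k\in T_0$.

For the given multipliers, now define $S_0=1$, $S_k=S_{k-1}/(1-\lambda_k)$, and $t_k=\lambda_kS_k$. Put $z^k=S_kx^k$ and $\psi_k=\langle e,z^k\rangle$. By homogeneity,

$$z^k=\Pi_T\Pi_H(z^{k-1}+t_ka).$$

We have $\langle e,a\rangle=0$ and $\|n\|\le2$, and $\Pi_T$ does not decrease $\langle e,\cdot\rangle$. Hence

$$\psi_k\ge\psi_{k-1}+\frac\gamma{16A}\langle n,z^{k-1}+t_ka\rangle_+.\tag{21}$$

In particular, $\psi_k$ is positive and nondecreasing.

Let $\kappa=\max\{1/\|e\|,64A^2/\gamma\}$, so that $\|z^0\|\le\kappa\psi_0$. We prove by induction that

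$$\|z^k\|\le\kappa\psi_k,\qquad t_k\le2\kappa\psi_k\qquad(k\ge1).\tag{22}$$

Write $z=z^{k-1}$, $t=t_k$, $\psi=\psi_{k-1}$, and $\beta=-\langle a,z\rangle\ge0$. Note that $\|z^k\|\le\|z+ta\|$.

If $t\le2\beta$, then $\|z+ta\|\le\|z\|$ and $t\le2\|z\|$, so (22) holds. If $t>2\beta$, then (20) gives $\|z+ta\|\le A\max\{\psi,t\}$. This proves (22) when $t\le\psi$. In the remaining case, $t>\max\{2\beta,\psi\}$, we have

$$\langle n,z+ta\rangle\ge t-\beta-t/4\ge t/4.$$

Then (21) gives $\psi_k\ge\gamma t/(64A)$, and (22) follows from $\|z^k\|\le At$.

Thus $S_N=1+\sum_{k=1}^Nt_k\le1+2\kappa N\psi_N$, and

$$\|x^N\|\ge\frac{\psi_N}{S_N}\ge\frac1{1/\psi_0+2\kappa N}.\qquad∎$$

Theorems 1 and 3 give an exact criterion for a point $a$ outside a polyhedron. Arbitrarily small multipliers can make (9) converge linearly, for every starting point and every averaged piecewise affine mapping with that fixed-point set, if and only if the solution is nondegenerate. In the degenerate case, the best order that small multipliers can guarantee is $1/N$. The weights (11), with truncation, attain both rates.

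### 4.2. Mismatched Geometry and Curved Constraints

In the following examples, $E=\mathbb R^3$, the set $X=V_1\cap V_2$ is a polyhedron, and the solution is nondegenerate. We use process (1) with $g^k=\nabla f(x^{k-1})$ and the Euclidean projections $F=\Pi_{V_2}\Pi_{V_1}$.

**Lemma 5.** *Let $q\ge1$ and $W_0\ge b>0$. If $W_k\ge(1-\omega_k)W_{k-1}+b\omega_k^{q+1}$ with $\omega_k\in[0,1]$, then $W_N\ge b(N+1)^{-q}$.*

**Proof.** Put $\omega_0=1$ and $\pi_k=\omega_k\prod_{j=k+1}^N(1-\omega_j)$. Then $\pi_k\le\omega_k$ and $\sum_{k=0}^N\pi_k=1$. Unrolling the recursion and applying Jensen's inequality gives

$$W_N\ge b\sum_k\pi_k\omega_k^q\ge b\sum_k\pi_k^{q+1}\ge b(N+1)^{-q}.\qquad∎$$

**Theorem 4.** (a) *Let $V_1=\{x_1+x_2\le0\}$, $V_2=\{x_2\le0\}$, $x^0=(0,0,1)$, and*

$$f(x)=\tfrac12\|x-(1,3,0)\|^2+\beta x_1x_3.$$

*If $\beta=1/2$, then $\|x^N-x^*\|\ge1/(14(N+1))$ for all multipliers in $[0,1]$.*

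(b) *In the same problem with $\beta=0$, every infinite sequence of multipliers in $[0,1)$ gives $\sum_k\|x^k-x^*\|=\infty$. If the multipliers are also nonincreasing, then $\|x^k-x^*\|^{1/k}\to1$.*

(c) *Let $V_1=\{\sqrt{x_1^2+x_2^2}\le x_3\}$, $V_2=\{x_2=0\}$, $x^0=(1,0,1)$, and $f(x)=\frac12\|x-(1,1,0)\|^2$. Then $\|x^N-x^*\|\ge1/(51(N+1)^2)$ for all multipliers in $[0,1]$.*

**Proof.** (a) For $\beta\in\{0,1/2\}$ the solution is $x^*=0$. It is nondegenerate, since $-\nabla f(0)=(1,1,0)+2(0,1,0)$.

Suppose that $x=(-r,0,u)$ with $0\le r\le2$ and $0\le u\le1$. The gradient step leads to $(-\bar r,3\lambda,u^+)$, where

$$\bar r=(1-\lambda)r-\lambda(1-\beta u),\qquad u^+=(1-\lambda)u+\beta\lambda r.$$

The two projections then give $(-r^+,0,u^+)$ with $r^+=\max\{\bar r,(\bar r+3\lambda)/2\}$. The bounds on $r$ and $u$ are preserved, and $r^+\ge\max\{\lambda,r-3\lambda\}$. Considering the cases $r\ge3\lambda$ and $r<3\lambda$ separately, we obtain

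$$(r^+)^2\ge r^2-6\lambda r+\lambda^2.$$

For $\beta=1/2$, the quantity $W=u+r^2/12$ therefore satisfies $W^+\ge(1-\lambda)W+\lambda^2/12$. Lemma 5 gives $W_N\ge1/(12(N+1))$. It remains to note that $W\le\frac76\|x\|$.

(b) For $\beta=0$, the same formulas give $r_k\ge\lambda_k$ and $u_k=\prod_{j\le k}(1-\lambda_j)$. If $\sum\lambda_k=\infty$, then $\sum r_k=\infty$. Otherwise $u_k$ has a positive limit. This proves the first claim.

Nonincreasing multipliers either stay bounded away from zero or tend to zero. In the first case $r_k$ stays bounded away from zero, and in the second $u_k^{1/k}\to1$. Since the iterates are bounded, the second claim follows.

(c) The solution is $x^*=(\frac12,0,\frac12)$. It is nondegenerate, because $-\nabla f(x^*)=(\frac12,1,-\frac12)$ and $\mathcal N_X(x^*)=\mathbb R(0,1,0)+\mathbb R_+(1,0,-1)$.

Suppose that $x=(y,0,h)$ with $0<y\le\min\{1,h\}$. The gradient step leads to $(\bar y,\lambda,\bar h)$, where $\bar y=(1-\lambda)y+\lambda$ and $\bar h=(1-\lambda)h$. Put

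$$R=\sqrt{\bar y^2+\lambda^2},\qquad\chi=\bar y/R,\qquad d=(R-\bar h)_+/2.$$

Then $d\le\lambda$. The projections give $y^+=\bar y-d\chi$ and $h^+=\bar h+d$, and again $0<y^+\le\min\{1,h^+\}$.

For $u=h+y-1$ and $v=h-y+1\ge1$, we have

$$u^+=(1-\lambda)u+d(1-\chi),\qquad v^+=(1-\lambda)v+d(1+\chi).$$

Let $W=u/v$ and $\omega=d(1+\chi)/v^+$, so that $0\le\omega\le\min\{1,2\lambda\}$. Since $R+\bar y\le3$,

$$W^+=(1-\omega)W+\omega\frac{1-\chi}{1+\chi}=(1-\omega)W+\frac{\omega\lambda^2}{(R+\bar y)^2}\ge(1-\omega)W+\frac{\omega^3}{36}.$$

As $W_0=1$, Lemma 5 gives $W_N\ge1/(36(N+1)^2)$. Finally, $W\le u\le\sqrt2\,\|x-x^*\|$. ∎

Part (a) shows that the geometry of $f$ in (6) cannot in general be replaced by the Euclidean one. Part (c) shows that the absence of drift cannot be omitted from Theorem 1.

Part (b) concerns a problem to which Theorem 1 does apply. It shows that the theorem cannot be strengthened to linear convergence of all iterates of one infinite run with multipliers in $[0,1)$. It also shows that a rule that only reduces the step, such as that of [1] started below 1, is not linearly convergent on this problem, even along a subsequence.

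## CONCLUSIONS

Linear convergence of Fejér processes with attractants is not confined to sharp minima. On nondegenerate polyhedral problems treated in the geometry of their strongly convex term, the binomial multipliers (2) give an exponentially small final error without using any information about the problem. The same multipliers work for sharp problems. Degeneracy (for small multipliers), a mismatched geometry, or a curved constraint can each restrict stepsize control in $[0,1]$ to a power rate.

We have not tried to optimize the exponent $c$, which may be small for nearly degenerate problems. The best exponent attainable without knowledge of the problem, and the case of independently sampled constraints, are not treated here.
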